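\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[onehalfspacing]{setspace}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\half}{\tfrac12}

\title{Cursed Equilibria and the Critical Degree of Ambiguity Aversion in a Trading Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether it is uncertainty, or the aversion to it, that makes cursed players trade more in the game of \citet{preker}.
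Players have smooth ambiguity preferences and use each candidate distribution to predict both the types and the actions of others.
Uncertainty alone then weakens the curse: in general Bayesian games, ambiguity neutral, fully cursed players with unbiased Dirichlet beliefs behave exactly like partially cursed ones.
In the trading game, ambiguity aversion pulls the other way, and the two forces cancel at relative ambiguity aversion~$2$.
Suppose that the players share their preferences and an unbiased, symmetric, type-independent belief that leaves the median uncertain and satisfies a regularity condition.
Whatever this belief is, uncertainty lowers trade in every non-trivial equilibrium if relative ambiguity aversion is below $2$, and raises it if it is above $2$.
\end{abstract}

\noindent\textbf{JEL Classification:}\quad C72, D81, D82, D91

\section{Introduction}

Rational agents with a common prior abstain from purely speculative trade \citep{ms}.
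\emph{Cursed} agents, who overlook what an opponent's action says about the opponent's information, do not \citep{er}.
\citet{preker} adds Knightian uncertainty to a trading game and finds that cursed players with maxmin preferences move still further away from the no-trade benchmark.
This comparison changes two things at once: players become uncertain about the distribution of types, and they are extremely averse to that uncertainty.
In this paper, we separate the two.
We will see that they can work in opposite directions, and that the point at which they balance can be computed exactly.

In the game, two players each draw a private number from the unit interval.
They swap numbers if both agree to, and whoever ends up with the larger number wins.
Rational players never swap.
Cursed players who know that numbers are uniformly distributed have an equilibrium in which they offer every number below $\half$.

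Suppose now that your number is $\half$ and that your opponent offers exactly the numbers below it.
The probability $x$ of such a number is either $\tfrac14$ or $\tfrac34$, and you find both values equally plausible.
If you keep your number, you win with probability $x$.
If you offer it and reason in the cursed way, you treat the opponent's consent as independent of the opponent's number.
You then expect to win with probability $x(1-x)+(1-x)x$, which is $\tfrac38$ in both cases.
Would you give up an ambiguous ``$\tfrac14$ or $\tfrac34$'' for an unambiguous $\tfrac38$?

A maxmin player would, and this is the hedging motive that Preker identifies.
But the hedge is costly, and an ambiguity neutral player would decline it.
The distribution under which the opponent often consents is also the one under which the opponent's number tends to be low.
A cursed player misses adverse selection \emph{within} each distribution, yet accounts for it \emph{across} distributions.

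Our first result shows that this cure is not special to trade.
Consider an ambiguity neutral, fully cursed player whose belief about the distribution of the others' types is correct on average.
If the belief is a Dirichlet process, or if it treats equally likely sets of an atomless type space alike, the player behaves exactly like a \emph{partially} cursed player in the sense of \citet{er}.
The degree of cursedness depends only on the belief, and not on payoffs or strategies.

Our main result determines how much ambiguity aversion is needed to undo the cure in the trading game.
It rests on the observation that $2x(1-x)$ is the \emph{harmonic mean} of $x$ and $1-x$.
In the smooth ambiguity model, the harmonic mean is the certainty equivalent of a player whose relative ambiguity aversion is $2$.
We characterize all equilibria between identical players with unbiased, type-independent beliefs.
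We then show that $2$ is the dividing line for every such belief that is symmetric and leaves the median uncertain, provided the relevant expectations are finite.
At $2$, uncertainty has no effect on the equilibrium.
Below $2$, it reduces trade, and above $2$, it increases trade.
The line is sharp: for any constant coefficient slightly below $2$, a suitable belief makes trade arbitrarily rare, and for any coefficient above $2$, a suitable belief makes it almost certain.

Preker proposes two equilibrium concepts, which give qualitatively similar results under maxmin preferences.
The findings above extend the one in which the opponent's average strategy is itself uncertain.
For the other, in which it is known, we show that any strict ambiguity aversion increases trade.
For coefficients strictly between $0$ and $2$, the two concepts therefore make opposite predictions.

Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:concepts} defines the equilibrium concepts.
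Section~\ref{sec:neutral} treats ambiguity neutral players in general games, Section~\ref{sec:trade} solves the trading game, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app:proofs} contains the proofs.

\section{Literature}\label{sec:lit}

The closest work is \citet{preker}, from which we take the game and both ways of combining cursedness with uncertainty.
The reading of a trade offer as a hedge in the sense of \citet{raiffa} is also due to that paper.
Its Theorems~5.9 and~B.7 show that, with a symmetric band of distributions and an uncertain median, cursed maxmin players \citep{gs} use cut-offs above the median.
This reverses the familiar effect of uncertainty on trade \citep{dw}.
We recover the cut-off of Theorem~B.7 in the limit of infinite ambiguity aversion.

We use the smooth ambiguity model of \citet{kmm}, which distinguishes beliefs from attitudes.
It has been applied to games without cursedness by \citet{bcmm} and \citet{hkm}.
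In a portfolio problem, \citet{gollier} shows that the comparative statics of this model can depend delicately on the set of candidate distributions.
Our dividing line is the same for all symmetric beliefs.

For ambiguity neutral players, our concept can be read as an analogy-based expectation equilibrium \citep{jk} of an enlarged game.
In that game, nature first selects a distribution, and analogy classes are formed by the distribution and the player's own type.
\citet{miettinen} shows that a partially cursed equilibrium corresponds to a particular analogy-based expectation equilibrium, so the existence of some representation of this kind is known.
Section~\ref{sec:neutral} adds that a symmetry condition on beliefs already forces the partially cursed form, and it derives the degree of cursedness from the amount of uncertainty and the number of players.
The probabilistic ingredients of that section are classical \citep{ferguson,kallenberg}.

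Finally, \citet{cl} separate cursedness from equilibrium by iterated elimination, in games with a known type distribution.
Proposition~\ref{prop:elimination} applies this idea to our setting.

\section{Two Smooth Equilibrium Concepts}\label{sec:concepts}

Let $\Gamma=(N,(A_k),(\Theta_k),(u_k),\Prob^*)$ be a Bayesian game with finitely many players and actions, standard Borel type spaces, and bounded measurable utilities.
Strategies are measurable maps $\sigma_k\colon\Theta_k\to\Delta(A_k)$.
Fix a type $\theta_k$, an action $a_k$, and a profile $\sigma_{-k}$.
Write $\pi=\Prob^*(\cdot\mid\theta_k)$, and for $t,t'\in\Theta_{-k}$, let
\[
U(t,t')=\sum_{a_{-k}}\sigma_{-k}(a_{-k}\mid t')\,u_k(a_k,a_{-k};\theta_k,t).
\]
This is the utility of $a_k$ if the opponents have types $t$ but act as if they had types $t'$.
A rational and a fully cursed player evaluate $a_k$ by
\[
w_k=\int U(t,t)\dd\pi(t)\qquad\text{and}\qquad v_k=\iint U(t,t')\dd\pi(t)\dd\pi(t'),
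\]
respectively.
In a \emph{$\chi$-cursed equilibrium}, every type only uses actions that maximize $\chi v_k+(1-\chi)w_k$.

A cursed player who entertains another distribution $Q\in\Delta(\Theta_{-k})$ may apply it to both types and actions, or to types alone.
The resulting values are
\[
c_k(Q)=\iint U(t,t')\dd Q(t)\dd Q(t')\qquad\text{and}\qquad c_k^*(Q)=\iint U(t,t')\dd Q(t)\dd\pi(t').
\]
Maximizing the infimum of $c_k$ over a set of distributions gives the ambiguous cursed Knight-Nash equilibrium of \citet[Definition~B.1]{preker}.
Doing so with $c_k^*$ gives the cursed Knight-Nash equilibrium given $\Prob^*$ (Definition~3.3 there).
We replace the infimum by a smooth criterion.

\begin{definition}\label{def:smooth}
Let every type $\theta_k$ have a \emph{belief}, that is, a probability distribution over $Q\in\Delta(\Theta_{-k})$, which is \emph{unbiased}: $\E\,Q=\pi$.
Let $\phi$ be strictly increasing and concave.
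A strategy profile is a \emph{smooth cursed equilibrium} if every type only uses actions that maximize $\E\,\phi(c_k(Q))$.
It is a \emph{smooth cursed equilibrium given $\Prob^*$} if the same holds with $c_k^*$ in place of $c_k$.
Players are \emph{ambiguity neutral} if $\phi$ is affine.
\end{definition}

\noindent As in Preker's definitions, actions are compared one at a time, so a player's own randomization does not serve as a hedge.
If $Q=\pi$ almost surely, both concepts reduce to the fully cursed equilibrium.
The first concept suits players who have no record of past action frequencies, and we use it until Subsection~\ref{sub:known}.

\section{Uncertainty Without Ambiguity Aversion}\label{sec:neutral}

A player may doubt $\pi$ without suspecting any particular set of types of being over- or underrepresented.
The next definition expresses this.

\begin{definition}
Let $\pi$ be atomless.
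An unbiased belief is \emph{label-free} if, for every partition of $\Theta_{-k}$ into measurable sets $B_1,\dots,B_m$ of equal $\pi$-probability, the vector $(Q(B_1),\dots,Q(B_m))$ is exchangeable.
\end{definition}

\noindent The standard example is the \emph{Dirichlet process} with mean $\pi$ and precision $\alpha>0$, which is also defined if $\pi$ has atoms.
We use two of its properties \citep{ferguson}.
If $0<\pi(B)<1$, then $Q(B)$ is Beta distributed with parameters $\alpha\pi(B)$ and $\alpha(1-\pi(B))$.
Given independent draws $t_1,\dots,t_m$ from $Q$, the posterior is a Dirichlet process with precision $\alpha+m$ and mean
\begin{equation}\label{eq:posterior}
\frac{\alpha\pi+\delta_{t_1}+\dots+\delta_{t_m}}{\alpha+m}.
\end{equation}

\begin{theorem}\label{thm:partial}
Let the belief of type $\theta_k$ be label-free, or a Dirichlet process with mean $\pi$.
Then there is a $\chi\in[0,1]$, depending only on the belief, such that
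\[
\E\,c_k(Q)=\chi v_k+(1-\chi)w_k
\]
for all utilities, actions, and strategies.
For a label-free belief, $1-\chi$ is the probability that two independent draws from $Q$ coincide.
For a Dirichlet process, $\chi=\frac{\alpha}{\alpha+1}$.
In particular, if all types are ambiguity neutral and have such beliefs with the same $\chi$, the smooth cursed equilibria are exactly the $\chi$-cursed equilibria.
\end{theorem}

\noindent Every $\chi\in[0,1]$ occurs.
If $Q=(1-\varepsilon)\pi+\varepsilon\delta_T$ with $T$ drawn from an atomless $\pi$, then $\chi=1-\varepsilon^2$.
A partially cursed player therefore need not have a partial grasp of the link between types and actions.
The same behavior comes from a player who ignores the link under every distribution but is unsure about the distribution.

The cure is stronger if many opponents are drawn from one unknown population, because their actions then say more about it.
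In the next result, players also learn about the population from their own type.

\begin{proposition}\label{prop:many}
Let the types of $n\ge2$ players be independent draws from a distribution $P$ that follows a Dirichlet process with precision $\alpha$.
Let $\Prob^*$ be the resulting law of the type profile, and let each belief be the posterior law of $P^{\otimes(n-1)}$ given the player's own type.
Suppose that $u_k(a;\theta)=\sum_{j\ne k}f_k(a;\theta_k,\theta_j)$ for bounded measurable functions $f_k$.
If players are ambiguity neutral, the smooth cursed equilibria are exactly the $\chi$-cursed equilibria of $\Gamma$ with
\[
\chi=\frac{\alpha+1}{\alpha+n}.
\]
\end{proposition}

\noindent The condition on utilities covers first- and second-price auctions on a finite bid grid, with risk neutral bidders and an object that is worth the average of their bounded types.
In such games, any fixed $\alpha$ drives the effective degree of cursedness to zero as $n$ grows.

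\section{The Trading Game With Ambiguity Aversion}\label{sec:trade}

\subsection{The Game}

There are two players with types in $(0,1)$ and actions $tr$ (offer to trade) and $nt$ (refuse).
Types are swapped if both choose $tr$.
The holder of the higher type then receives utility $1$, and the other player receives $0$.
Under $\Prob^*$, types are independent and uniform.
Other continuous, strictly increasing distribution functions reduce to this case by passing to quantiles.
We identify $Q$ with its distribution function $F$.

\begin{assumption}\label{ass}
All types of both players have the same belief about the opponent's $F$ and the same function $\phi\colon(0,1]\to\mathbb R$, which is twice continuously differentiable with $\phi'>0\ge\phi''$.
For each $\theta\in(0,1)$, we have $\E F(\theta)=\theta$ and $0<F(\theta)<1$ almost surely, and $\phi(F(\theta))$ and $\phi(1-F(\theta))$ are integrable.
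\end{assumption}

\noindent We maintain Assumption~\ref{ass} throughout this section.
As in \citet{preker}, a player's own type carries no information about the opponent's distribution.
This agrees with Bayes' rule if the two players' distributions are drawn independently.
Any given type is almost surely not an atom of $F$, so ties do not matter.

\begin{definition}
A belief is \emph{symmetric} if $F(\theta)$ and $1-F(1-\theta)$ have the same law for every $\theta$.
It has an \emph{uncertain median} if $F(\half)\neq\half$ with positive probability.
It is \emph{banded} if $F_l\le F\le F_h$ almost surely, for some continuous, strictly increasing maps $F_l,F_h$ of $[0,1]$ onto itself.
\end{definition}

\noindent These conditions are the counterparts of Preker's assumptions on the ambiguity set.
For a banded belief, the positivity and integrability requirements hold automatically.

The \emph{relative ambiguity aversion} at the winning probability $x$ is
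\[
R(x)=-\frac{x\phi''(x)}{\phi'(x)}.
\]
Conditions such as $R\ge1$ are meant to hold on all of $(0,1)$.
We have $R\equiv\rho\ge0$ for $\phi_\rho(x)=x^{1-\rho}/(1-\rho)$, with $\phi_1=\log$.

Under a distribution $F$, a player of type $\theta$ who refuses to trade wins with probability $x=F(\theta)$.
The opponent offers with probability $y=\int\sigma_{-k}(tr\mid t)\dd F(t)$, so the cursed value of offering is $y(1-x)+(1-y)x$.
The gain from offering is therefore $\E\,g(x,y)$, where
\begin{equation}\label{eq:g}
g(x,y)=\phi\big(x+y(1-2x)\big)-\phi(x).
\end{equation}

It is always an equilibrium that nobody offers to trade.
An equilibrium is \emph{non-trivial} if some player offers with positive probability.
A \emph{cut-off strategy} with threshold $\theta^*$ offers below $\theta^*$ and refuses above it.
We disregard the action of the threshold type.

\begin{theorem}\label{thm:structure}
A strategy profile is a non-trivial smooth cursed equilibrium if and only if both players use a cut-off strategy with the same threshold $\theta^*\in(0,1)$, and
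\begin{equation}\label{eq:threshold}
\E\,\phi\big(2F(\theta^*)(1-F(\theta^*))\big)=\E\,\phi\big(F(\theta^*)\big).
\end{equation}
If the belief is banded, there is at least one such equilibrium.
If $R\ge1$, there is exactly one.
\end{theorem}

\noindent We call the solutions of \eqref{eq:threshold} \emph{equilibrium thresholds}.
Trade takes place with probability $(\theta^*)^2$, and without uncertainty, $\theta^*=\half$.
Theorem~\ref{thm:structure} covers all strategies, whereas under maxmin preferences, there can be equilibria that are not of cut-off type \citep[Example~B.2]{preker}.

For banded beliefs and $R\ge1$, the prediction does not even require correct conjectures.
Let $S_0$ be the set of strategies that offer with positive probability.
Let $S_{n+1}$ be the set of strategies in which each type only uses actions that are optimal for that type against some member of $S_n$.

\begin{proposition}\label{prop:elimination}
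Let the belief be banded, let $R\ge1$, and let $\theta^*$ be the equilibrium threshold.
For every $\delta>0$ and all large $n$, every strategy in $S_n$ offers below $\theta^*-\delta$ and refuses above $\theta^*+\delta$.
\end{proposition}

\subsection{How Much Ambiguity Aversion It Takes To Trade More}

For ambiguity neutral players, \eqref{eq:threshold} reads $\theta^*(1-2\theta^*)=2\operatorname{Var}F(\theta^*)$, so uncertainty can only lower the threshold.
A label-free belief has $\operatorname{Var}F(\theta)=(1-\chi)\theta(1-\theta)$.
There is then a solution if and only if $\chi>\half$, namely $\theta^*=\frac{2\chi-1}{2\chi}$.
As Theorem~\ref{thm:partial} predicts, this is the partially cursed threshold of \citet[Theorem~C.6]{preker}.
Maxmin players, in contrast, use a threshold above $\half$.
Our main result locates the switch.

\begin{theorem}\label{thm:two}
Let the belief be symmetric with an uncertain median.
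\begin{enumerate}
\item If $R<2$, every equilibrium threshold is smaller than $\half$.
\item If $R\equiv2$, the unique equilibrium threshold equals $\half$.
\item If $R>2$, the unique equilibrium threshold is greater than $\half$.
\end{enumerate}
\end{theorem}

\noindent A player with $\phi(x)=-1/x$ acts as if minimizing the expected number of independent attempts needed to win.
For the threshold type, this number is $1/x$ after refusing.
After offering, it is
\begin{equation}\label{eq:harmonic}
\frac{1}{2x(1-x)}=\frac12\left(\frac1x+\frac1{1-x}\right).
\end{equation}
At the median, symmetry gives $x$ and $1-x$ the same law.
The two expectations thus agree, however dispersed $x$ is.

If $R$ crosses $2$, the exact condition can be stated in terms of a simple bet.
Define the \emph{matching probability} $m(x)$ by $\phi(m(x))=\half\phi(x)+\half\phi(1-x)$.
It is the known chance of winning that is as good as a draw from an urn whose share of winning balls is equally plausibly $x$ or $1-x$.

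\begin{proposition}\label{prop:matching}
Fix $\phi$.
All equilibrium thresholds are at least $\half$ for all symmetric beliefs if and only if $m(x)\le2x(1-x)$ for all $x\in(0,1)$.
The same holds with both inequalities reversed.
\end{proposition}

\begin{remark}
If $\phi$ is bounded below, $m(x)$ stays away from $0$ as $x\to0$, so the first condition fails.
In particular, for every degree of constant \emph{absolute} ambiguity aversion, some symmetric belief has an equilibrium threshold below $\half$.
\end{remark}

\noindent Next, we connect the model to maxmin preferences.

\begin{proposition}\label{prop:limit}
Let the belief be symmetric and banded, with $F_l(\theta)$ and $F_h(\theta)$ equal to the essential infimum and supremum of $F(\theta)$ for every $\theta$.
As $\rho\to\infty$, the equilibrium threshold for $\phi_\rho$ converges to the unique $\vartheta^*\in[\half,1)$ with
\[
2F_h(\vartheta^*)\big(1-F_h(\vartheta^*)\big)=F_l(\vartheta^*).
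\]
\end{proposition}

\noindent This is the equation of \citet[Theorem~B.7]{preker}.
The maxmin threshold and the threshold of equally, partially cursed players, which are derived separately there, thus both come from \eqref{eq:threshold}.

\begin{example}\label{ex:two}
Fix $\kappa\in[0,1)$.
Let $F$ be linear on $[0,\half]$ and on $[\half,1]$, with $F(\half)=\frac{1\pm\kappa}2$, each with probability $\half$.
These two distributions are the bounds of the first band in \citet[Example~5.2]{preker}.
For $\rho=0$, $1$, and $2$, Equation~\eqref{eq:threshold} gives the thresholds
\[
\frac{1}{2(1+\kappa^2)},\qquad \frac{3}{4+2\sqrt{1+3\kappa^2}},\qquad\text{and}\qquad\frac12 .
\]
For $\kappa=\tfrac37$, they are approximately $0.422$, $0.462$, and $0.5$, while the maxmin limit is $\tfrac9{16}$.
\end{example}

\subsection{How Far Uncertainty Can Move the Equilibrium}

Although the direction of the effect is the same for all symmetric beliefs, its size can be anything.

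\begin{theorem}\label{thm:range}
Let $\phi=\phi_\rho$.
\begin{enumerate}
\item If $\rho<2$, every number in $(0,\half)$ is an equilibrium threshold for some symmetric, banded belief.
If $\rho>2$, so is every number in $(\half,1)$.
In both cases, a belief over four distributions suffices.
\item If $\rho<1$ and the belief is a Dirichlet process with precision $\alpha\le1-\rho$, there is no non-trivial smooth cursed equilibrium.
\end{enumerate}
\end{theorem}

\noindent Together with Theorem~\ref{thm:structure}, the second part shows that a suitable belief can restore the no-trade theorem among fully cursed players if and only if $\rho<1$.
Up to $\rho=1$, we can also dispense with symmetry, and the effect of uncertainty is monotone.
Call one belief \emph{more uncertain} than another if, for every $\theta$, its law of $F(\theta)$ is a mean-preserving spread of the other's.

\begin{proposition}\label{prop:monotone}
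Let $\phi=\phi_\rho$ with $\rho\le1$.
For every belief, symmetric or not, all equilibrium thresholds are at most $\half$.
If $\theta^*$ is an equilibrium threshold for some belief, every less uncertain belief has an equilibrium threshold of at least $\theta^*$.
For every $\rho>1$, the first statement fails.
\end{proposition}

\subsection{When Average Strategies Are Known}\label{sub:known}

The cure works because the probability of an offer varies with the distribution.
In a smooth cursed equilibrium given $\Prob^*$, this probability is held fixed, and only the hedge remains.

\begin{proposition}\label{prop:known}
Let the belief be symmetric with an uncertain median.
If $\phi$ is affine, the only non-trivial smooth cursed equilibrium given $\Prob^*$ consists of cut-off strategies with threshold $\half$.
If $\phi$ is strictly concave, a non-trivial smooth cursed equilibrium given $\Prob^*$ exists, and in every such equilibrium, both players use cut-off strategies with thresholds greater than $\half$.
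\end{proposition}

\noindent Hence, the critical value of $\rho$ is $0$ if the opponent's average strategy is known, and it is $2$ if that strategy has to be inferred from the uncertain distribution.

\section{Conclusion}\label{sec:concl}

When cursed players use an uncertain distribution to predict both types and actions, they recover part of the inference that they otherwise neglect.
For ambiguity neutral players with label-free or Dirichlet beliefs, the result is exactly partial cursedness.
In the trading game with symmetric beliefs, the hedging motive offsets this effect at relative ambiguity aversion $2$.

Our analysis of the trading game relies on identical players, on two payoff levels, and on beliefs that do not depend on a player's own type.
We do not know whether a belief-independent critical value exists without these features, or if players can hedge by randomizing themselves.

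Example~\ref{ex:two} suggests an experiment.
One could elicit matching probabilities for an urn with a winning share of $\tfrac14$ or $\tfrac34$, and then let subjects play the game with $\kappa=\half$ against a computer that offers all numbers below $\half$.
Cursed subjects of the median type should offer if their matching probability is below $\tfrac38$, and refuse if it is above.
If they instead take the computer's average strategy as given, the dividing line is $\half$.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Let $K=\E[Q\otimes Q]$, so that $\E\,c_k(Q)=\int U\dd K$.
Let $\pi_\Delta$ be the law of $(t,t)$ for $t$ drawn from $\pi$.
It suffices to show that
\begin{equation}\label{eq:K}
K=\chi\,\pi\otimes\pi+(1-\chi)\,\pi_\Delta .
\end{equation}
For a Dirichlet process, this is \eqref{eq:posterior} with $m=1$.

Let the belief be label-free.
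An atomless standard Borel probability space is isomorphic to $[0,1]$ with Lebesgue measure \citep[Theorem~17.41]{kechris}, so we may work on that space.
For $m=2^j\ge2$, let $B_1,\dots,B_m$ be the dyadic intervals of length $1/m$.
By exchangeability, $K(B_i\times B_l)$ has a common value $\chi_j/m^2$ for $i\ne l$.
Each such square is the union of four off-diagonal squares of the next level, so $\chi_{j+1}=\chi_j$.
Call this number $\chi$.
For $B=[0,\half)$,
\[
\chi=4\,\E[Q(B)(1-Q(B))]\in[0,1].
\]
Since the marginals of $K$ equal $\pi$,
\[
K(B_i\times B_i)=\frac1m-(m-1)\frac{\chi}{m^2}=\frac{\chi}{m^2}+\frac{1-\chi}{m}.
\]
Both sides of \eqref{eq:K} thus agree on all dyadic squares, and hence on all Borel sets.
In particular, $K$ gives mass $1-\chi$ to the diagonal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Condition on $\theta_k$.
Then $P$ is a Dirichlet process with precision $\alpha+1$, and its mean $\nu$ is the marginal of each opponent's type under $\pi$.
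Given $P$, draw $t$ and $t'$ independently from $P^{\otimes(n-1)}$.
Then $\E\,c_k(Q)=\E\,U(t,t')$, and $t'$ has law $\pi$.
By \eqref{eq:posterior}, the law of each $t_j$ given $t'$ is
\[
\frac{(\alpha+1)\nu+\sum_{i\ne k}\delta_{t_i'}}{\alpha+n}=\chi\nu+\frac{1-\chi}{n-1}\sum_{i\ne k}\delta_{t_i'}.
\]
Integrating $f_k$ and summing over the $n-1$ opponents yields
\[
\E[u_k(a;\theta_k,t)\mid t']=\chi\int u_k(a;\theta_k,\cdot)\dd\pi+(1-\chi)\,u_k(a;\theta_k,t').
\]
Multiply by $\sigma_{-k}(a_{-k}\mid t')$, sum over $a_{-k}$, and integrate over $t'$.
This gives $\E\,c_k(Q)=\chi v_k+(1-\chi)w_k$.
\end{proof}

\noindent For the remaining proofs, let
\[
h(x)=g(x,x)\qquad\text{and}\qquad H(\theta)=\E\,h(F(\theta)),
\]
so that \eqref{eq:threshold} reads $H(\theta^*)=0$.
By \eqref{eq:g}, $g(x,y)$ has the sign of $y(1-2x)$.
It is nondecreasing in $y$ if $x\le\half$, and nonincreasing in $y$ if $x\ge\half$.
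We will often use that for $\theta<\theta'$, the inequality $F(\theta)\le F(\theta')$ is strict with positive probability, because the two means differ.

\begin{lemma}\label{lem:pointwise}
Let $0<x<v<1$.
\begin{enumerate}
\item[(i)] $g(x,y)>g(v,y)$ for all $y\in[x,1]$ and for all $y\in[\half,1]$.
\item[(ii)] $g(x,y)>g(v,x)$ for all $y\in[x,v]$.
\item[(iii)] If $R\ge1$, then $g(x,y)>g(v,w)$ for all $y,w\in[x,v]$. In particular, $h$ is strictly decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\[
\frac{\partial}{\partial t}g(t,y)=(1-2y)\,\phi'\big(t+y(1-2t)\big)-\phi'(t).
\]
This is negative if $y\ge\half$.
By concavity, it is also negative if $0<y<\half$ and $t\le\half$.
The only remaining case is $x\le y<\half<v$, in which $g(x,y)>0>g(v,y)$.

(ii) If $x\le\half$, then $g(x,y)\ge g(x,x)>g(v,x)$ by (i).
If $x>\half$, we use the symmetry of $x+v-2xv$ in $x$ and $v$, as in \citet[Lemma~B.6]{preker}:
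\[
g(x,y)\ge g(x,v)=g(v,x)+\phi(v)-\phi(x)>g(v,x).
\]

(iii) With $z=2t(1-t)$, we have $h'(t)=2(1-2t)\phi'(z)-\phi'(t)$, which is negative for $t\ge\half$.
For $t<\half$, we have $z>t$.
As $R\ge1$ means that $t\phi'(t)$ is nonincreasing, $\phi'(z)\le\phi'(t)/(2(1-t))$, and so $h'(t)\le-t\phi'(t)/(1-t)<0$.
Now, if $v\le\half$, then $g(x,y)\ge h(x)>h(v)\ge g(v,w)$.
If $x<\half<v$, then $g(x,y)>0>g(v,w)$.
If $x\ge\half$, then $g(x,y)>g(v,x)\ge g(v,w)$ by (ii).
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $Y$ be a measurable function of $F$ with values in $[0,1]$, and let $D(\theta)=\E\,g(F(\theta),Y)$.
Then $D$ and $H$ are finite and continuous on $(0,1)$.
If $\E Y>0$, then $D$ is positive near $0$ and negative near $1$.
\end{lemma}

\begin{proof}
The number $x+y(1-2x)$ lies between $x$ and $1-x$, so $g(x,y)$ lies between $0$ and $\phi(1-x)-\phi(x)$.
For all $y\in[0,1]$ and $a,b\in(0,1)$, it follows that
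\begin{equation}\label{eq:bounds}
\begin{aligned}
g(F(\theta),y)&\ge\phi(1-F(b))-\phi(1)&&\text{for }\theta\le b,\\
g(F(\theta),y)&\le\phi(1)-\phi(F(a))&&\text{for }\theta\ge a.
\end{aligned}
\end{equation}
Both bounds are integrable.
As $\E[F(\theta)-F(\theta-)]=0$, $F$ is almost surely continuous at any given $\theta$.
Dominated convergence proves the first claim.

Set $\phi(0)=\lim_{x\downarrow0}\phi(x)\in[-\infty,\infty)$.
On $\{Y=0\}$, the integrand vanishes.
On $\{Y>0\}$, it converges to $\phi(Y)-\phi(0)>0$ as $\theta\downarrow0$, and to $\phi(1-Y)-\phi(1)<0$ as $\theta\uparrow1$.
By \eqref{eq:bounds}, Fatou's lemma gives $\liminf_{\theta\downarrow0}D(\theta)>0>\limsup_{\theta\uparrow1}D(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $H(\theta^*)=0$, and let the opponent use the threshold $\theta^*$.
Under $F$, the opponent offers with probability $X=F(\theta^*)$.
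For $\theta<\theta^*$, Lemma~\ref{lem:pointwise}(i) gives $g(F(\theta),X)\ge g(X,X)$.
For $\theta>\theta^*$, it gives $g(F(\theta),X)\le g(X,X)$.
Both inequalities are strict with positive probability.
Hence, lower types strictly prefer $tr$, higher types strictly prefer $nt$, and the profile is an equilibrium.

Conversely, consider a non-trivial equilibrium.
Let
\[
Y_k=\int\sigma_k(tr\mid t)\dd F(t)\qquad\text{and}\qquad D_k(\theta)=\E\,g(F(\theta),Y_{-k}).
\]
Note that $\E Y_k$ is the probability that $k$ offers under $\Prob^*$.
Applying Lemma~\ref{lem:boundary} to one player and then to the other shows that both offer at all sufficiently low types and refuse at all sufficiently high types.
Define
\[
r_k=\operatorname{ess\,inf}\{\theta:\sigma_k(nt\mid\theta)>0\},\qquad s_k=\operatorname{ess\,sup}\{\theta:\sigma_k(tr\mid\theta)>0\}.
\]
Then $0<r_k\le s_k<1$.
A Lebesgue nullset is almost surely an $F$-nullset, so $F(r_k)\le Y_k\le F(s_k)$ almost surely.
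By optimality and continuity,
\begin{equation}\label{eq:rs}
D_k(r_k)\le0\le D_k(s_k).
\end{equation}

Assume without loss of generality that $r_1\le r_2$, and let $X=F(r_1)$, so that $X\le Y_2$.
If $s_1>r_1$, Lemma~\ref{lem:pointwise}(i) gives
\[
D_1(r_1)=\E\,g(X,Y_2)>\E\,g(F(s_1),Y_2)=D_1(s_1),
\]
contradicting \eqref{eq:rs}.
Thus $s_1=r_1$, which implies $Y_1=X$ and $D_1(r_1)=0$.
If $s_2>r_1$, then $X\le Y_2\le F(s_2)$ and Lemma~\ref{lem:pointwise}(ii) give
\[
0=D_1(r_1)=\E\,g(X,Y_2)>\E\,g(F(s_2),X)=D_2(s_2),
\]
again contradicting \eqref{eq:rs}.
Therefore, $r_1=s_1=r_2=s_2$, $Y_1=Y_2=X$, and $H(r_1)=0$.
By the first paragraph, both strategies are cut-off strategies with threshold $r_1$.

If the belief is banded, then $H(\theta)>0$ whenever $F_h(\theta)<\half$, and $H(\theta)<0$ whenever $F_l(\theta)>\half$.
So $H$ has a zero.
If $R\ge1$, then $h$, and hence $H$, is strictly decreasing.
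As $h(\half)=0$, monotone convergence gives $H(0+)=h(0+)>0>h(1-)=H(1-)$.
So $H$ has exactly one zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elimination}]
Against any member of $S_0$, types below $F_h^{-1}(\half)$ strictly prefer $tr$, and types above $F_l^{-1}(\half)$ strictly prefer $nt$.
Hence, $S_1\subseteq S_0$.
By induction, the sets $S_n$ decrease and contain the equilibrium strategy.

For $n\ge1$, let $r_n$ be the infimum of the types for which $nt$ is optimal against some member of $S_{n-1}$.
Let $s_n$ be the supremum of the types for which $tr$ is.
Then $r_n\uparrow r$ and $s_n\downarrow s$ with $0<r\le\theta^*\le s<1$.
Under $F$, a member of $S_n$ almost surely offers with a probability between $F(r_n)$ and $F(s_n)$.

Choose $\theta_n\to r$ such that $nt$ is optimal for $\theta_n$ against some member of $S_n$.
Since $g$ is monotone in its second argument,
\[
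\E\min\big\{g(F(\theta_n),F(r_n)),\,g(F(\theta_n),F(s_n))\big\}\le0 .
\]
We pass to the limit using \eqref{eq:bounds}, and argue in the same way at $s$.
With $X=F(r)$ and $V=F(s)$, we obtain
\[
\E\min\{g(X,X),g(X,V)\}\le0\le\E\max\{g(V,X),g(V,V)\}.
\]
The two integrands agree on $\{X=V\}$.
By Lemma~\ref{lem:pointwise}(iii), the first is strictly greater on $\{X<V\}$.
Thus $X=V$ almost surely, and $r=s=\theta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $M(\theta)=\E\,\phi(F(\theta))$, which is strictly increasing, and let
\[
J(x)=\phi\big(2x(1-x)\big)-\half\phi(x)-\half\phi(1-x)=\half h(x)+\half h(1-x).
\]
Then $h(x)=J(x)+\half[\phi(1-x)-\phi(x)]$.
By symmetry, $\E\,\phi(1-F(\theta))=M(1-\theta)$, so that
\begin{equation}\label{eq:decomp}
H(\theta)=\E\,J(F(\theta))+\half\big[M(1-\theta)-M(\theta)\big].
\end{equation}
The second summand has the sign of $\half-\theta$.

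To find the sign of $J$, let $\psi(s)=\phi(1/s)$ for $s>1$.
By \eqref{eq:harmonic},
\[
J(x)=\psi\left(\frac12\cdot\frac1x+\frac12\cdot\frac1{1-x}\right)-\frac12\psi\left(\frac1x\right)-\frac12\psi\left(\frac1{1-x}\right).
\]
Differentiating twice gives
\[
\psi''(1/x)=x^4\phi''(x)+2x^3\phi'(x)=x^3\phi'(x)\big(2-R(x)\big).
\]
If $R<2$, then $\psi$ is strictly convex, so $J(x)<0$ for $x\ne\half$, while $J(\half)=0$.
By \eqref{eq:decomp}, $H<0$ on $(\half,1)$, and since the median is uncertain, also $H(\half)<0$.
If $R\equiv2$, then $J\equiv0$, and $\half$ is the only zero of $H$.
If $R>2$, then $J(x)>0$ for $x\ne\half$, so $H>0$ on $(0,\half]$.
Theorem~\ref{thm:structure} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matching}]
The inequality $m(x)\le2x(1-x)$ is equivalent to $J(x)\ge0$.
If it holds for all $x$, then \eqref{eq:decomp} gives $H>0$ on $(0,\half)$ for every symmetric belief.
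Suppose instead that $J(x)<0$ for some $x$, and take the belief of Example~\ref{ex:two} with $\kappa=|1-2x|$.
Then $H(\half)=J(x)<0$.
As this belief is banded, $H$ is positive near $0$, so it has a zero below $\half$.
The reversed statement follows in the same way, using that $H$ is negative near $1$ for a banded belief.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Symmetry implies $F_l(\theta)=1-F_h(1-\theta)$.
For $\theta\ge\half$, we therefore have $F_l(\theta)+F_h(\theta)\ge1$, so the essential infimum of $2F(\theta)(1-F(\theta))$ is $2F_h(\theta)(1-F_h(\theta))$.
The function $L=2F_h(1-F_h)-F_l$ is continuous and strictly decreasing on $[\half,1]$, with
\[
L(\half)=F_l(\half)\big(1-2F_l(\half)\big)\ge0\qquad\text{and}\qquad L(1)=-1.
\]
So it has a unique zero $\vartheta^*\in[\half,1)$.

For a random variable $Z$ with values in a compact subset of $(0,\infty)$, the certainty equivalent $\phi_\rho^{-1}(\E\,\phi_\rho(Z))=1/\|1/Z\|_{\rho-1}$ converges to $\operatorname{ess\,inf}Z$ as $\rho\to\infty$.
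Hence, for each fixed $\theta\in[\half,1)$ other than $\vartheta^*$, $H(\theta)$ has the sign of $L(\theta)$ for all large $\rho$.
For $\rho\ge2$, $H$ is strictly decreasing, and its zero is at least $\half$ by \eqref{eq:decomp}.
This zero therefore converges to $\vartheta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
1. Fix $t\in(0,\half)$.
For $a,b>0$ with $a+b<1$, let $F_{a,b}$ spread the masses $a$, $1-a-b$, and $b$ uniformly over $(0,t)$, $(t,1-t)$, and $(1-t,1)$, respectively.
Given $w\in(0,t]$, $a\in(0,\half)$, and a small $\eta>0$, set
\[
b=1-a-\eta\qquad\text{and}\qquad c=\frac{t-w(1-\eta)}{1-2w}\in(0,\half).
\]
Give probability $w$ to each of $F_{a,b}$ and $F_{b,a}$, and probability $1-2w$ to $F_{c,c}$.
This belief is symmetric and banded.
It is unbiased because $w(a+b)+(1-2w)c=t$.
We have
\begin{align*}
H(t)&=w\,[h(a)+h(1-a-\eta)]+(1-2w)\,h(c),\\
H(1-t)&=w\,[h(1-a)+h(a+\eta)]+(1-2w)\,h(1-c).
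\end{align*}
As $\eta\to0$, both square brackets converge to $2J(a)$.

If $\rho<1$, take $w=t$ and $a=\tfrac14$.
Then $J(a)<0$, while $c\to0$ and $h(c)\to0$ as $\eta\to0$.
So $H(t)<0$ for small $\eta$.

If $\rho\ge1$, take $w=t/2$.
Then $c$ converges to a number in $(0,\half)$ that does not depend on $a$.
For $\rho=1$, we have $J(a)=\log2+\half\log(a(1-a))$, and for $\rho>1$,
\[
\lim_{a\to0}a^{\rho-1}J(a)=\frac{\half-2^{1-\rho}}{\rho-1}.
\]
As $a\to0$, $J(a)$ thus tends to $-\infty$ if $1\le\rho<2$, and to $+\infty$ if $\rho>2$.
Choosing first $a$ and then $\eta$ small, we obtain $H(t)<0$ in the former case and $H(1-t)>0$ in the latter.

The belief that is concentrated on the uniform distribution has $H(t)=h(t)>0$ and $H(1-t)=h(1-t)<0$.
Since $H$ is linear in the belief, a mixture of the two beliefs has $H(t)=0$ if $\rho<2$, and $H(1-t)=0$ if $\rho>2$.

2. Let $r=1-\rho\in(0,1]$.
As $\phi_\rho$ is bounded, Assumption~\ref{ass} holds.
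By concavity, $h(x)\le\phi'(x)\,x(1-2x)=x^r(1-2x)$.
The variable $X=F(\theta)$ is Beta distributed with parameters $\alpha\theta$ and $\alpha(1-\theta)$, so $\E X^{r+1}=\frac{\alpha\theta+r}{\alpha+r}\,\E X^r$.
For $\alpha\le r$ and every $\theta\in(0,1)$, it follows that
\[
H(\theta)\le\frac{\alpha-r-2\alpha\theta}{\alpha+r}\,\E X^r<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
We first show that $h$ is concave.
For $\rho=1$, we have $h(x)=\log(2(1-x))$.
For $r=1-\rho\in(0,1]$,
\begin{align*}
x^{2-r}h''(x)&=(1-r)-2^r(1-x)^{r-2}\big[(1-r)(1-2x)^2+2x(1-x)\big]\\
&\le(1-r)\left[1-\big(2(1-x)\big)^r\cdot\frac{x^2+(1-x)^2}{(1-x)^2}\right].
\end{align*}
For $x\le\half$, both factors of the last product are at least $1$.
For $x>\half$, they are at least $2(1-x)$ and $1/(2(1-x)^2)$, so the product exceeds $1$.
Thus $h''\le0$.

By Jensen's inequality, $H(\theta)\le h(\theta)<0$ for $\theta>\half$, which proves the first statement.
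By concavity, a less uncertain belief has $H(\theta^*)\ge0$, and hence a zero of $H$ in $[\theta^*,\half]$.

Finally, let $\rho>1$.
Let $F$ be linear on both halves of the unit interval, with $F(\half)=\varepsilon$ with probability $\tfrac14$, and $F(\half)=\frac{2-\varepsilon}3$ otherwise.
This belief is unbiased and banded.
As $\varepsilon\to0$,
\[
h(\varepsilon)=\frac{\varepsilon^{1-\rho}}{\rho-1}\Big[1-\big(2(1-\varepsilon)\big)^{1-\rho}\Big]\to\infty,
\]
so $H(\half)>0$ for small $\varepsilon$.
Since $H$ is strictly decreasing, the equilibrium threshold then exceeds $\half$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
If the opponent offers with probability $q$ under $\Prob^*$, the gain from offering is $D(\theta,q)=\E\,g(F(\theta),q)$.
For affine $\phi$, this is a positive multiple of $q(1-2\theta)$, which proves the first claim.

Let $\phi$ be strictly concave.
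Then $g(x,q)\ge q[\phi(1-x)-\phi(x)]$, with strict inequality if $0<q<1$ and $x\ne\half$.
By symmetry,
\begin{equation}\label{eq:hedge}
D(\theta,q)\ge q\,[M(1-\theta)-M(\theta)].
\end{equation}
So all types below $\half$ offer whenever $q>0$.
In a non-trivial equilibrium, both players therefore offer with probability at least $\half$.
For $q\ge\half$, Lemmas~\ref{lem:pointwise}(i) and~\ref{lem:boundary} show that $D(\cdot,q)$ is continuous and strictly decreasing, with a zero in $(0,1)$.
Both players thus use cut-off strategies with thresholds in $[\half,1)$.
For $q\in[\half,1)$, the uncertain median makes \eqref{eq:hedge} strict at $\theta=\half$, so both thresholds exceed $\half$.

For existence, consider $\theta\mapsto D(\theta,\theta)$.
This function is positive at $\half$, and it is continuous by \eqref{eq:bounds}.
As $\theta\uparrow1$, its integrand converges to $\phi(0)-\phi(1)<0$, so it is negative near $1$ by Fatou's lemma.
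It therefore has a zero in $(\half,1)$, and the cut-off strategy with this threshold is a best response to itself.
\end{proof}

\end{document}
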